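# Sharp Covariance and Variance Bounds for Wavelet-Kernel Estimation under Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance bounds for wavelet-kernel estimators under uniform mixing rest on Ibragimov's inequality $|\mathrm{Cov}(X,Y)|\le 2\phi^{1/p}\|X\|_p\|Y\|_q$. We show that the best constant in it is $2^{1/p}$ for $1<p\le 2+\sqrt2$, but exceeds $2^{1/p}$ for $p\ge 3.7$. For two variables with the same law, the largest correlation is $\phi^{1/2}+2\phi^{3/2}+O(\phi^2)$, and we find it exactly when the coefficient is tested on half-lines only. For each bounded, compactly supported orthonormal scaling function, we then find the largest asymptotic pointwise variance of the density estimator over processes with summable coefficients and $\phi(1)\le\delta<1$. A stationary process attains it along any sufficiently sparse sequence of resolution levels.

**Key words:** Wavelet kernel · uniform mixing · covariance inequality · best constant · extremal coupling · asymptotic variance

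## 1. INTRODUCTION

Linear wavelet estimators of a density or a regression function are kernel estimators, and for independent data their bias and variance are known precisely; see Antoniadis *et al.* [2] and Huang [3]. Afshari [1] studied them in the model

$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with a uniformly mixing design. Dependence is handled there by the inequality of Doob [4] and Ibragimov [5],

$$|\mathrm{Cov}(X,Y)|\le 2\phi^{1/p}\|X\|_p\|Y\|_q,\qquad 1/p+1/q=1,\tag{1.2}$$

which is Theorem 3.2 of [1]. The proof of Theorem 3.3 of [1] applies it to two variables with the same law. This multiplies the variance for independent data by $1+4\sum_{s\ge1}\phi^{1/2}(s)$.

The factor 2 in (1.2) is the standard one; see Bradley [6]. Peligrad [7] inserted the time-reversed coefficient, which gives no gain when that coefficient is 1. Rio [8], Dedecker [9] and Dedecker and Prieur [10] obtained such inequalities with coefficients that involve only half-lines. We follow their use of Hoeffding's identity.

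The contraction theorem of Cohen *et al.* [11] and Del Moral *et al.* [12] implies the bound $(2\phi)^{1/p}\|X-EX\|_p\|Y\|_q$, because Dobrushin's coefficient is at most $2\phi$. With interpolation, this already gives the best constant in (1.2) for $p\le2$. For $p>2$ it gives a constant larger than $2^{1/p}$, since centring can increase the $L^p$ norm (Móri [13]). For kernel estimators, it is usual to assume bounded joint densities, which makes the covariance terms negligible (Robinson [14]). No such assumption is made in [1] or here.

In this paper we determine how far these two theorems of [1] can be improved. We first construct a coupling that maximizes the covariance for all marginal laws at once (Theorem 3.1). From it we obtain the best constant in (1.2) for $p\le2+\sqrt2$, and show that the formula for it changes before $p=3.7$ (Theorem 3.2). For $p>2+\sqrt2$ we give upper and lower bounds, but not the exact constant. When $p=2$ and the two laws are equal, the constant drops to 1 as $\phi\to0$ (Theorem 3.3). Finally, we find the worst asymptotic variance of the wavelet-kernel estimators under a bound on $\phi(1)$, assuming $\sum\phi(s)<\infty$ (Theorems 3.4 to 3.6).

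## 2. PRELIMINARIES

Let $\varphi$ be a real, bounded, compactly supported scaling function with orthonormal integer translates. Put

$$K(t,y)=\sum_{k\in\mathbb Z}\varphi(t-k)\varphi(y-k),\qquad V(t)=\int K^2(t,y)\,dy=K(t,t).$$

There are constants $B$ and $L$ such that $|K|\le B$ and $K(t,y)=0$ for $|t-y|>L$. Let $X_1,X_2,\dots$ have a common density $f$, and let $h=2^{-j}$. The regression estimator in [1] is $\hat g/\hat f$, where

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac xh,\frac{X_i}h\Big),\qquad \hat g(x)=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac xh,\frac{X_i}h\Big).$$

For $y>0$, let $\Lambda_t^\pm(y)$ be the Lebesgue measure of $\{\pm K(t,\cdot)>y\}$. Let $K_t^\pm$ be the decreasing rearrangements on $(0,\infty)$ of the positive and negative parts of $K(t,\cdot)$. For $c\ge0$ define

$$\Gamma(t,c)=\sum_\pm\int_0^\infty\!\!\int_0^\infty\min\{c\Lambda_t^\pm(y),\Lambda_t^\pm(z)\}\,dy\,dz=\sum_\pm c\int_0^\infty K_t^\pm(w)K_t^\pm(cw)\,dw.\tag{2.1}$$

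The second equality follows by writing each rearrangement as an integral of indicators. The first form shows that $\Gamma$ is nondecreasing and subadditive in $c$. The second form, with monotonicity and the Cauchy–Schwarz inequality, gives

$$cV(t)\le\Gamma(t,c)\le\sqrt c\,V(t),\qquad 0\le c\le1.\tag{2.2}$$

For $0<\delta<1$ put $V_\delta(t)=V(t)+2\sum_{k\ge1}\Gamma(t,\delta^k)$. Then

$$\frac{1+\delta}{1-\delta}\,V(t)\le V_\delta(t)\le\frac{1+\sqrt\delta}{1-\sqrt\delta}\,V(t),\tag{2.3}$$

with equality on the left for the Haar function.

Throughout, $1<p<\infty$ and $1/p+1/q=1$. We write $F_X$ and $Q_X$ for the distribution function and the nondecreasing quantile function of $X$. Hoeffding's identity [15] states that, for $X\in L^p$ and $Y\in L^q$,

$$\mathrm{Cov}(X,Y)=\iint\big[P(X\le x,Y\le y)-F_X(x)F_Y(y)\big]\,dx\,dy.\tag{2.4}$$

## 3. MAIN RESULTS

**Definition 3.1:** For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let

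$$\phi(\mathcal A,\mathcal B)=\sup\{|P(D\mid A)-P(D)|:\ A\in\mathcal A,\ P(A)>0,\ D\in\mathcal B\}.$$

For a process, let $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $\phi(s)=\sup_i\phi(\mathcal F_i,\sigma(X_l:l\ge i+s))$. The half-line coefficient [10] of two real variables is

$$\tilde\phi(X,Y)=\sup_y\|P(Y\le y\mid X)-F_Y(y)\|_\infty .$$

Clearly $\tilde\phi(X,-Y)=\tilde\phi(X,Y)\le\phi(\sigma(X),\sigma(Y))$. We also use the classical bound [16, Section 20]

$$|\mathrm{Cov}(X,Y)|\le2\phi(\mathcal A,\mathcal B)\|X\|_1\|Y\|_\infty,\qquad X\in L^1(\mathcal A),\ Y\in L^\infty(\mathcal B).\tag{3.1}$$

**Theorem 3.1:** Let $0<\delta\le1$ and

$$H_\delta(u,w)=\min\{u(1-w),\ w(1-u),\ \delta u,\ \delta(1-u)\}.$$

There are uniform variables $U,W$ on $(0,1)$ with $P(U\le u,W\le w)=uw+H_\delta(u,w)$. If $X\in L^p$, $Y\in L^q$ and $\tilde\phi(X,Y)\le\delta$, then

$$\mathrm{Cov}(X,Y)\le\mathrm{Cov}\big(Q_X(U),Q_Y(W)\big).\tag{3.2}$$

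The pair on the right has the same marginal laws as $(X,Y)$ and also satisfies $\tilde\phi\le\delta$.

**Proof:** Put $\alpha_0(w)=\min(1-w,\delta)$, $\alpha_1(w)=\min(w,\delta)$ and $\tau=\alpha_1/(\alpha_0+\alpha_1)$. Then $H_\delta(u,w)$ equals $\alpha_0(w)u$ for $u\le\tau(w)$, and $\alpha_1(w)(1-u)$ for $u\ge\tau(w)$.

Take independent uniform variables $U_0$ and $W$. Set $U=\tau(W)$ if $W<\delta$ and $U_0>\tau(W)$, or if $W>1-\delta$ and $U_0<\tau(W)$. Otherwise set $U=U_0$. Then

$$P(U\le u\mid W=w)=\begin{cases}u-u\,1\{w>1-\delta\},&u<\tau(w),\\ u+(1-u)\,1\{w<\delta\},&u>\tau(w).\end{cases}$$

When $\delta\le w\le1-\delta$, we have $U=U_0$ and $H_\delta$ does not depend on $w$. Elsewhere $\tau$ is strictly increasing. Hence, for each $u$ and almost every $w$,

$$P(U\le u\mid W=w)=u+\partial_wH_\delta(u,w).\tag{3.3}$$

Since $H_\delta(u,0)=H_\delta(u,1)=0$, integration gives the stated joint law and shows that $U$ is uniform.

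The function $H_\delta(\cdot,w)$ is $\delta$-Lipschitz, so $|P(W\le w\mid U)-w|\le\delta$. As $\{Q_Y(W)\le y\}=\{W\le F_Y(y)\}$, the last assertion follows.

Finally, put $u=F_X(x)$ and $w=F_Y(y)$. The integrand in (2.4) is at most $\min(u,w)-uw$. With $D=P(Y\le y\mid X)-w$, it also equals both $E[D;X\le x]$ and $-E[D;X>x]$, so it is at most $\delta\min(u,1-u)$. It is therefore at most $H_\delta(u,w)$, which proves (3.2). ∎

In the next two proofs $\delta\le1/2$. The coupling then has the form

$$U=\begin{cases}\min\{U_0,\ W/(W+\delta)\},&W<\delta,\\ U_0,&\delta\le W\le1-\delta,\\ \max\{U_0,\ \delta/(\delta+1-W)\},&W>1-\delta.\end{cases}\tag{3.4}$$

For functions on $(0,1)$, define $SG(w)=E[G(U)\mid W=w]-\int_0^1G$. The right side of (3.2) is then $\langle SQ_X,Q_Y\rangle$. Since $U$ is nondecreasing in $W$ for fixed $U_0$, the operator $S$ preserves nondecreasing functions.

**Theorem 3.2:** Let $C_p$ be the least constant such that

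$$|\mathrm{Cov}(X,Y)|\le C_p\,\phi(\mathcal A,\mathcal B)^{1/p}\|X\|_p\|Y\|_q$$

for all $\mathcal A,\mathcal B$ and all real $X\in L^p(\mathcal A)$, $Y\in L^q(\mathcal B)$. There is a number $p_0$, with $2+\sqrt2\le p_0<3.7$, such that

$$C_p=2^{1/p}\quad\text{for }p\le p_0,\qquad 2^{1/p}<C_p<2\quad\text{for }p>p_0.$$

Moreover, for $p\ge3$,

$$\max_{0\le\beta\le1}(1+\beta^{p-1})\Big(\frac{1+\beta^{q-1}}{1+\beta}\Big)^{p-1}\le C_p^p\le\max_{0\le\beta\le1}(1+\beta^{p-2})\Big(\frac{1+\beta^{q-1}}{1+\beta}\Big)^{p-1}.\tag{3.5}$$

**Proof:** By duality, the problem is to bound the $L^p$ norm of the operator $TX=E[X\mid\mathcal B]-EX$.

*Step 1: the lower bound, for every $p>1$.* Let $0<\beta\le1$, $\theta=\beta/(1+\beta)$ and $0<\delta\le1/2$. Take an event $A$ of probability $\theta$ and an independent Bernoulli variable $\eta$ of mean $\delta/(1-\theta)$. For $\mathcal A=\sigma(A)$ and $\mathcal B=\sigma(\eta,\eta1_A)$, we have $\phi(\mathcal A,\mathcal B)=\delta$ and $TX=\eta(X-EX)$.

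Let $X=\theta^{1-q}$ on $A$ and $X=-(1-\theta)^{1-q}$ off $A$. The distance between these values is $\Delta=\theta^{1-q}(1+\beta^{q-1})$, and $E|X|^p=\Delta$. Thus

$$\frac{\|TX\|_p^p}{\delta\|X\|_p^p}=\Delta^{p-1}\theta\big[\theta^{p-1}+(1-\theta)^{p-1}\big]=(1+\beta^{p-1})\Big(\frac{1+\beta^{q-1}}{1+\beta}\Big)^{p-1}.$$

The choice $\beta=1$ gives $C_p^p\ge2$. For $p=3.7$ take $\beta=1/8$. Then $\beta^{q-1}=2^{-10/9}>0.4625$, so $C_p^p>1.3^{2.7}>2$.

*Step 2: a bound in terms of the law of $X$.* Let $p\ge3$, and let $M\ge2$ be the right side of (3.5). We prove that

$$\mathrm{Cov}(X,Y)\le(M\delta)^{1/p}\|X\|_p\|Y\|_q\quad\text{whenever }\tilde\phi(X,Y)\le\delta.$$

Multiplying $Y$ by an independent Bernoulli variable of mean $1/2$ allows $\delta$ to be halved, and halves both sides. So we may assume $\delta\le1/2$. By approximation, we may also assume that $X$ takes finitely many values and is not constant.

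Write $F=F_X$, $m=EX$, $a(y)=E(y-X)_+$ and $b(y)=E(X-y)_+$. Then $a-b=y-m$, and $a'=F$, $b'=F-1$ almost everywhere.

For $w>1-\delta$, (3.4) gives $SQ_X(w)=a(Q_X(\tau(w)))$. The set of such $w$ with $Q_X(\tau(w))>y$ has measure at most $\delta(1-F(y))/F(y)$. For $w<\delta$ we have $SQ_X(w)=-b(Q_X(\tau(w)))$. The set of such $w$ with $Q_X(\tau(w))\le y$ has measure at most $\delta F(y)/(1-F(y))$. Elsewhere $SQ_X=0$. Integrating $(a^p)'$ and $-(b^p)'$ against these bounds gives

$$\|SQ_X\|_p^p\le\delta J(X),\qquad J(X)=p\int\big[a^{p-1}(1-F)+b^{p-1}F\big]\,dy.$$

By (3.2) and Hölder's inequality, it remains to show that $J(X)\le M\,E|X|^p$.

*Step 3: reduction to two values.* The functions $a^p-(y-m)_+^p$ and $b^p-(m-y)_+^p$ have compact support, so their derivatives integrate to zero. It follows that

$$J(X)=p\int\big[a^{p-1}-(y-m)_+^{p-1}+b^{p-1}-(m-y)_+^{p-1}\big]\,dy.$$

Taylor's formula gives $E|X|^p=|m|^p+p(p-1)\int|y|^{p-2}[b(y)-(m-y)_+]\,dy$. Hence

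$$J(X)-M\,E|X|^p=-M|m|^p+p(p-1)\int\!\!\int_{(m-y)_+}^{b(y)}\Theta(y,z)\,dz\,dy,\tag{3.6}$$

where $\Theta(y,z)=(z+y-m)^{p-2}+z^{p-2}-M|y|^{p-2}$ is increasing in $z$.

Let $N=(a^{p-2}+b^{p-2})^{1/(p-2)}$ and $\gamma=M^{1/(p-2)}>1$. Then $\Theta(y,b(y))>0$ exactly when $N(y)>\gamma|y|$. Since $p-2\ge1$ and $|a'|+|b'|=1$, the function $N$ is 1-Lipschitz. Also $N(0)>0$. So $\{y:N(y)>\gamma|y|\}$ is a bounded interval $(y_1,y_2)$.

Let $\ell$ be the affine function that agrees with $b$ at $y_1$ and $y_2$, and put $b^*(y)=\max\{\ell(y),m-y,0\}$. By convexity of $b$, we have $b^*\ge b$ on $(y_1,y_2)$ and $(m-y)_+\le b^*\le b$ elsewhere. Replacing $b$ by $b^*$ in (3.6) therefore adds a region where $\Theta\ge0$ and removes a region where $\Theta\le0$.

The function $b^*$ is convex and piecewise linear with at most two corners, and it equals $(m-y)_+$ for large $|y|$. Thus $b^*(y)=E(X^*-y)_+$ for a variable $X^*$ with mean $m$ and at most two values. So it suffices to treat such variables.

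For a constant variable, $J=0$. Otherwise let the two values be at distance $\Delta$, let $\theta\le1/2$ be the smaller probability, and put $\beta=\theta/(1-\theta)$. Direct integration and Hölder's inequality give

$$J(X^*)=\Delta^p\theta(1-\theta)^{p-1}(1+\beta^{p-2}),\qquad \Delta^p\le\theta^{-1}(1+\beta^{q-1})^{p-1}E|X^*|^p.$$

Hence $J(X^*)\le M\,E|X^*|^p$, and (3.5) is proved.

*Step 4: $M=2$ for $3\le p\le2+\sqrt2$.* Put $d=p-1$ and $\beta=e^{-2t}$ with $t\ge0$. The function maximized on the right of (3.5) becomes

$$2\cosh((d-1)t)\,\frac{\cosh^d(t/d)}{\cosh^dt}.$$

By concavity of $\tanh$ on $[0,\infty)$, its logarithmic derivative divided by $d$ satisfies

$$\frac{d-1}d\tanh((d-1)t)+\frac1d\tanh\frac td-\tanh t\le\tanh\Big(\Big[\frac{(d-1)^2}d+\frac1{d^2}\Big]t\Big)-\tanh t.$$

The square bracket is at most 1 when $d(d-1)\le d+1$, that is, when $d\le1+\sqrt2$. The maximum is then at $t=0$ and equals 2.

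*Step 5: interpolation.* By (3.1), $T$ has norm at most $2\phi$ on $L^1$. It has norm at most 2 on $L^\infty$. Complexification does not change the norm of a real operator from $L^p$ to $L^p$, so the Riesz–Thorin theorem applies without loss.

It shows that $C_{p_1}=2^{1/p_1}$ implies $C_p=2^{1/p}$ for all $p<p_1$. The set of such $p$ is closed in $(1,\infty)$, as one sees by passing to the limit for simple $X$ and $Y$. It is therefore an interval $(1,p_0]$, and Steps 1 and 4 locate $p_0$. Interpolation between 3 and $\infty$ gives $C_p\le2^{1-2/p}<2$ for $p\ge3$. ∎

For instance, (3.5) gives $19/8\le C_4^4\le1+\sqrt2$, so $1.241<C_4<1.247$.

The extremal variables above have very different laws when $\phi$ is small. In a variance calculation the two laws are equal, and more is true. Put

$$R(\delta)=\sqrt\delta+\frac{2\delta^{3/2}}{1+2\sqrt\delta},\qquad 0\le\delta\le\tfrac12,$$

and note that $R(1/2)=1$.

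**Theorem 3.3:** Let $0<\delta\le1/2$, and let $X,Y$ be nonconstant and square integrable, with $\tilde\phi(X,Y)\le\delta$.

1) If $\mu$ is a median of $X$, then
$$\mathrm{Cov}(X,Y)^2\le\delta\big[\mathrm{Var}X+(E|X-\mu|)^2\big]\mathrm{Var}Y.$$
For every law of $X$, some such pair gives equality.

2) If $X$ and $Y$ have the same law, then $|\mathrm{Corr}(X,Y)|\le R(\delta)$. Some such pair gives equality.

3) Over pairs with the same law and $\phi(\sigma(X),\sigma(Y))\le\delta$, the supremum of $|\mathrm{Corr}(X,Y)|$ is $\sqrt\delta+2\delta^{3/2}+O(\delta^2)$ as $\delta\to0$.

**Proof:** Let $e(u)=\mathrm{sign}(u-1/2)$. We claim that, for $G\in L^2(0,1)$ with mean zero,

$$\|SG\|^2=\delta\big(\|G\|^2+\langle G,e\rangle^2\big),\qquad\langle SG,e\rangle=2\delta\langle G,e\rangle.\tag{3.7}$$

Put $G_u=1_{(0,u]}-u$ and $\lambda_u=\min(u,1-u)$. By (3.3),

$$SG_u=(1-u)\,1_{(0,\ \delta\lambda_u/(1-u))}-u\,1_{(1-\delta\lambda_u/u,\ 1)}.$$

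Thus $\langle G_u,e\rangle=-\lambda_u$ and $\langle SG_u,e\rangle=-2\delta\lambda_u$. For $u\le v$,

$$\langle SG_u,SG_v\rangle=\delta\big[(1-v)\lambda_u+u\lambda_v\big]=\delta\big[u(1-v)+\lambda_u\lambda_v\big],$$

because $(u-\lambda_u)(1-v-\lambda_v)=0$. Also $\langle G_u,G_v\rangle=u(1-v)$. The $G_u$ span a dense subspace of the mean-zero functions and $S$ is bounded, so (3.7) follows.

1) Centre $X$ and $Y$, and note that $\langle Q_X,e\rangle=E|X-\mu|$. The bound follows from (3.2) applied to $\pm Y$, the Cauchy–Schwarz inequality and (3.7). Since $SQ_X$ is nondecreasing, the pair $Q_X(U)$, $SQ_X(W)$ is admissible, and it gives equality.

2) Let $X$ have mean 0 and variance 1, and put $G=Q_X$. Let $G'$ be the quantile function of $Y$ or of $-Y$, so that $G'(u)$ is $G(u)$ or $-G(1-u)$ almost everywhere. In both cases $\|G'\|=1$ and $\langle G',e\rangle=\langle G,e\rangle$. With $\kappa=\sqrt\delta+2\delta$, (3.7) gives

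$$\kappa^2-2\kappa\langle SG,G'\rangle+\delta+\delta\langle G,e\rangle^2=\|\kappa G'-SG\|^2\ge\langle\kappa G'-SG,e\rangle^2=\delta\langle G,e\rangle^2.\tag{3.8}$$

Hence $\langle SG,G'\rangle\le(\kappa^2+\delta)/(2\kappa)=R(\delta)$, and (3.2) gives the bound.

For equality, (3.7) gives $\|S^{k+1}e\|^2=\delta\|S^ke\|^2+\delta(2\delta)^{2k}$. By induction, $\|S^ke\|^2\le(k+1)\max(\delta,4\delta^2)^k$. So $G=\sum_{k\ge0}\kappa^{-k}S^ke$ converges in $L^2$. It is nondecreasing, has mean zero and satisfies $\kappa G-SG=\kappa e$. After normalization, (3.8) is an equality for $G'=G$. Thus $G(U)$ and $G(W)$ have correlation $R(\delta)$.

3) The upper bound follows from part 2. For the lower bound, consider states $(\sigma,k)$ with $\sigma=\pm1$ and $k\ge0$. Give the state $(\sigma,k)$ probability $\pi_k$, where

$$\pi_0=\frac{1-\delta}{2(1+\delta)},\qquad\pi_k=2\delta^k\pi_0\quad(k\ge1).$$

Let $D_\sigma$ consist of $(-\sigma,1)$ and all states with $k\ge2$. Its probability is $\pi_1(1+\delta)/(1-\delta)=\delta$.

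Draw a state $Z=(\sigma,k)$ and an independent copy $Z''$. Put $Z'=(\sigma,k+1)$ if $Z''\in D_\sigma$, and $Z'=Z''$ otherwise. Then $Z'$ has the law of $Z$, because $\pi_1=\pi_1/2+\delta\pi_0$ and $\pi_{k+1}=\delta\pi_k$ for $k\ge1$. Since $P(Z'\ne Z''\mid Z)\le\delta$, the $\phi$ coefficient of $(Z,Z')$ is at most $\delta$.

Let $X$ and $Y$ be the values of the function $(\sigma,k)\mapsto\sigma\kappa^{-k}$ at $Z$ and $Z'$. They have mean zero, and

$$E[Y\mid Z]=\frac{\delta X+\pi_1\,\mathrm{sign}X}{\kappa},\qquad E|X|=2\pi_0\frac{\kappa+\delta}{\kappa-\delta},\qquad EX^2=2\pi_0\frac{\kappa^2+\delta}{\kappa^2-\delta}.$$

With $t=\sqrt\delta$, this gives

$$\mathrm{Corr}(X,Y)=\frac t{1+2t}\Big[1+\frac{1-t^2}{1+t^2}\cdot\frac{2t(1+3t)}{1+2t+2t^2}\Big]=t+2t^3+O(t^4).\qquad∎$$

In particular, for identically distributed $X_i$ and any $G$ with $G(X_1)\in L^2$,

$$\mathrm{Var}\sum_{i=1}^nG(X_i)\le n\,\mathrm{Var}\,G(X_1)\Big[1+2\sum_{s\ge1}R\big(\min\{\phi(s),\tfrac12\}\big)\Big].\tag{3.9}$$

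A wavelet kernel is nonzero only on a rare event. We can then do better by grouping pairs of observations according to the number of visits to this event between them. Put

$$\phi^*(k)=\min\{\phi(k_1)\cdots\phi(k_l):\ l\ge1,\ k_i\ge1,\ k_1+\dots+k_l=k\}.$$

Then $\phi^*(k)\le\min\{\phi(k),\phi(1)^k\}$, and $\phi^*$ decays geometrically for every uniformly mixing process.

**Theorem 3.4:** Suppose that the $X_i$ have a common density $f$ that is continuous at $x$, and that $\sum_s\phi(s)<\infty$. Then, as $h\to0$, uniformly in $n$,

$$nh\,\mathrm{Var}\hat f(x)\le f(x)\Big[V\Big(\frac xh\Big)+2\sum_{k\ge1}\Gamma\Big(\frac xh,\phi^*(k)\Big)\Big]+o(1).$$

In particular, if $\phi(1)\le\delta$ with $0<\delta<1$, then

$$nh\,\mathrm{Var}\hat f(x)\le f(x)V_\delta(x/h)+o(1).\tag{3.10}$$

**Proof:** Put $t=x/h$, $\xi_i=K(t,X_i/h)$ and $f_h=\sup_{|y-x|\le Lh}f(y)$. Then $f_h\to f(x)$, and

$$P(\xi_i\ne0)\le\omega_h:=2Lhf_h,\qquad P(\pm\xi_i>y)\le hf_h\Lambda_t^\pm(y),\qquad E\xi_i^2\le hf_hV(t).$$

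Fix an integer $N$. For lags $s>N$, (3.1) gives $|\mathrm{Cov}(\xi_i,\xi_{i+s})|\le2B^2\omega_h\phi(s)$. For the other lags, equality of the means gives

$$\mathrm{Cov}(\xi_i,\xi_l)\le E\xi_i\xi_l\le E\xi_i^+\xi_l^++E\xi_i^-\xi_l^-.$$

We treat the positive parts. The negative parts are handled in the same way.

Let $T_k(i)$ be the $k$th index $l>i$ with $\xi_l>0$, or $\infty$ if there is none. If $T_k(i)\le i+N$, then $\xi_l>0$ for some $l\in[i+k,i+N]$. Hence

$$P(T_k(i)\le i+N\mid\mathcal F_i)\le\phi(k)+N\omega_h.$$

Now $T_{k+k'}(i)=T_{k'}(T_k(i))$ and $\{T_k(i)=l\}\in\mathcal F_l$. Conditioning successively along a decomposition that attains $\phi^*(k)$, we get, for $k\le N$,

$$P(T_k(i)\le i+N\mid\mathcal F_i)\le\phi^*(k)+\eta_h,\qquad\eta_h=(1+N\omega_h)^N-1\to0.\tag{3.11}$$

For $y,z>0$, let $\nu_k(y,z)$ count the indices $i$ such that $\xi_i>y$, $T_k(i)\le\min(i+N,n)$ and $\xi_{T_k(i)}>z$. Then

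$$\sum_{i<l\le\min(i+N,n)}\xi_i^+\xi_l^+=\sum_{k=1}^N\int_0^\infty\!\!\int_0^\infty\nu_k(y,z)\,dy\,dz.$$

By (3.11), $E\nu_k(y,z)\le n(\phi^*(k)+\eta_h)P(\xi_1>y)$. The map $T_k$ is one-to-one on the indices counted, so also $E\nu_k(y,z)\le nP(\xi_1>z)$. Take the smaller of these bounds and add the two signs. By (2.1), subadditivity and (2.2), for small $h$,

$$nh\,\mathrm{Var}\hat f(x)\le f_h\Big[V(t)+2\sum_{k=1}^N\Gamma(t,\phi^*(k))+2N\sqrt{\eta_h}\,V(t)+8LB^2\sum_{s>N}\phi(s)\Big].$$

Since $V\le B$, letting $h\to0$ and then $N\to\infty$ completes the proof. ∎

The next theorem shows that (3.10) is sharp for every scaling function of Section 2, even under geometric mixing.

**Theorem 3.5:** Let $0<\delta<1$, and let $f$ be a density that is continuous at $x$. Let $h_1>h_2>\cdots$ be dyadic bandwidths with $h_{l+1}/h_l\to0$. There is a strictly stationary process with marginal density $f$ and $\phi(s)\le\delta^s$ such that, for $h=h_l$ and $l,n\to\infty$,

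$$nh\,\mathrm{Var}\hat f(x)=f(x)V_\delta(x/h)+o(1).$$

**Proof:** Put $k_l(y)=K(x/h_l,y/h_l)$ and

$$E_l^\pm=\{y:\ \pm k_l(y)>0,\ Lh_{l+1}<|y-x|\le Lh_l\}.$$

These sets are disjoint. Divide $(0,1)$ into intervals $I_l^\pm$ of lengths $\int_{E_l^\pm}f$ and one remaining interval.

Let $X$ have density $f$. Within each $E_l^\pm$, rank $X$ by decreasing value of $|k_l(X)|$, breaking ties at random, and map the rank linearly onto $I_l^\pm$. If $X$ lies in none of these sets, choose a uniform point of the remaining interval. This produces a uniform variable $Z$ such that, almost surely, $Z\in I_l^\pm$ exactly when $X\in E_l^\pm$. On that event, $|k_l(X)|$ is a nonincreasing function of $Z$.

Let $\Pi$ contract each interval towards its left endpoint by the factor $\delta$. Define a Markov chain $(Z_i)$ as follows. With probability $\delta$, set $Z_{i+1}=\Pi Z_i$. Otherwise draw $Z_{i+1}$ uniformly from the complement of the range of $\Pi$. The uniform law is invariant, and we start the chain from it. Given the chain, draw the $X_i$ independently from the conditional law of $X$ given $Z=Z_i$.

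The process $(X_i)$ is stationary with density $f$. After $s$ steps the chain has forgotten its starting point unless all $s$ steps were contractions. Hence $\phi(s)\le\delta^s$ and, for square integrable $G$,

$$\mathrm{Cov}\big(G(Z_i),G(Z_{i+s})\big)=\delta^s\,\mathrm{Cov}\big(G(Z),G(\Pi^sZ)\big).\tag{3.12}$$

Let $h=h_l$, and write $k_l(X_i)=G(Z_i)+\zeta_i$ with $\zeta_i=k_l(X_i)1\{|X_i-x|\le Lh_{l+1}\}$. Since $|\zeta_i|\le B$ and $E|\zeta_i|=o(h)$, (3.1) gives $\mathrm{Var}\sum_{i\le n}\zeta_i=o(nh)$.

Both $G$ and $G\circ\Pi^s$ are bounded by $B$ and vanish outside $I_l^+\cup I_l^-$, which has measure $O(h)$. So (3.12) is $O(\delta^sh)$, uniformly in $s$. Since $|G|$ is nonincreasing on each of the two intervals, the calculation in (2.1) shows that (3.12) equals

$$\sum_\pm\int_0^B\!\!\int_0^B\min\{\delta^sP(\pm G(Z)>y),\ P(\pm G(Z)>z)\}\,dy\,dz+O(h^2).$$

By continuity of $f$ at $x$, we have $P(\pm G(Z)>y)=hf(x)\Lambda^\pm_{x/h}(y)+o(h)$, uniformly in $y>0$. For each fixed $s\ge0$, the covariance is therefore $hf(x)\Gamma(x/h,\delta^s)+o(h)$. Now sum over the lags, using $\Gamma(t,1)=V(t)$ and the bound $O(\delta^sh)$ for the tail. ∎

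The same constant governs the numerator of the regression estimator.

**Theorem 3.6:** Assume the conditions of Theorem 3.4 and model (1.1). Suppose that, given the design, the errors are independent with mean zero and variances $\sigma^2(X_i)$. Let $r$ and $\sigma^2$ be continuous at $x$. Then, as $h\to0$,

$$nh\,\mathrm{Var}\,\hat g(x)=\sigma^2(x)f(x)V(x/h)+r^2(x)\,nh\,\mathrm{Var}\hat f(x)+o(1).$$

If $\phi(1)\le\delta<1$, the right side is at most $f(x)[\sigma^2(x)V(x/h)+r^2(x)V_\delta(x/h)]+o(1)$. Equality holds in the setting of Theorem 3.5.

**Proof:** With $\xi_i$ as in Theorem 3.4, write

$$nh\,\hat g(x)=\sum\varepsilon_i\xi_i+r(x)\sum\xi_i+\sum\big(r(X_i)-r(x)\big)\xi_i.$$

The first sum is uncorrelated with the others and has variance $nh[\sigma^2(x)f(x)V(x/h)+o(1)]$. By (3.1), the second has variance $O(nh)$ and the third has variance $o(nh)$. This gives the expansion, and Theorems 3.4 and 3.5 give the rest. ∎

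The second sum cancels in $\hat g(x)-r(x)\hat f(x)$. So the increase in variance affects $\hat f$ and $\hat g$, but not the linearization of their ratio.

**Example:** Consider all processes with density $f$ and $\phi(s)\le(1+s)^{-3}$, and let $f$ be continuous and positive at $x$. Inequality (1.2) bounds the asymptotic ratio of $\mathrm{Var}\hat f(x)$ to its value for independent data by $1+4\sum_{s\ge1}(1+s)^{-3/2}\approx7.45$. Here $\phi(1)\le1/8$ and $8^{-s}\le(1+s)^{-3}$, so Theorems 3.4 and 3.5 show that the sharp bound is $V_{1/8}(x/h)/V(x/h)$. It equals $9/7$ for the Haar function. By (2.3), it lies between $9/7$ and $2.1$ for every scaling function of Section 2.

Unbounded functions can approach the upper factor in (2.3). Take the chain of Theorem 3.5 with a single interval, so that $\Pi z=\delta z$, and let $G(z)=z^{-\alpha}$ with $0<\alpha<1/2$. By (3.12), the correlation at lag $s$ is $\delta^{(1-\alpha)s}$. Letting $n\to\infty$ and then $\alpha\uparrow1/2$, we find

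$$\frac{\mathrm{Var}\sum_{i\le n}G(Z_i)}{n\,\mathrm{Var}\,G(Z_1)}\longrightarrow1+2\sum_{s\ge1}\delta^{s/2}.$$

Thus the leading term $2\phi^{1/2}(s)$ in (3.9) cannot be reduced.
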